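\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IM}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hd}{\hat\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\oB}{\overline{B}}
\newcommand{\uB}{\underline{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\begin{center}
{\Large\bf Portfolio Optimization in Square-Root Affine Models with Markov Switching:
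Leverage without Separability and the Critical Horizon\par}
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
We study an investor with power utility of terminal wealth in a market driven by an observable finite Markov chain and by finitely many square-root factors. The model is affine, the short rate is bounded below, and each factor has a positive volatility parameter and a positive constant drift term. With leverage, Escobar, Neykova and Zagst solved this problem under a separability assumption. Here all parameters may switch, and no Feller condition is imposed. For strictly positive initial factors, the value is finite if and only if the horizon is shorter than $T^*$, the infimum of the explosion times of a Riccati equation over the regime paths that the chain can follow. This number does not depend on the size of the nonzero switching rates. Below $T^*$ the coupled HJB system has a classical solution, unique under a growth condition and a boundary condition, and this solution yields the unique optimal portfolio. We also determine exactly when the known representation of the value as an expectation over the chain is valid. For the Heston model with an irreducible chain we compute $T^*$ and bound the hedging term by means of two scalar ODEs. Switching between two regimes, each with a finite value at all horizons, can make the value infinite.

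\section{Introduction}

This paper solves the power utility problem in affine models with square-root factors when a Markov chain may change every parameter and the factors are correlated with the asset prices.

Continuous-time portfolio choice goes back to Merton \cite{Merton}. With one stochastic factor, a power transformation linearizes the Hamilton--Jacobi--Bellman (HJB) equation \cite{Zar}. In affine models the equation reduces further to Riccati ODEs, and the resulting strategies are verified in \cite{Kraft,KMK}. The value can become infinite at a finite horizon \cite{KO}. This is closely related to the moment explosions analysed in \cite{AP,KR}.

Regime switching without a diffusion factor is treated, for example, in \cite{BR}. Escobar, Neykova and Zagst \cite{ENZ} combine a Markov chain with an affine factor. They solve the problem along each fixed path of the chain and average the resulting values. This works if there is no leverage. By their main result \cite[Theorem 4.9]{ENZ}, it also works with leverage if the model is \emph{separable}, that is, if the coefficients multiplying the factor do not depend on the regime. In the Heston model, separability forbids switching in the speed of mean reversion, in the volatility of the factor and in the slope of the squared market price of risk. The general case with leverage is left open in \cite[Section 4.3]{ENZ}, because the power transformation fails for a coupled system.

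The method of \cite{ENZ} is extended to several factors and to HARA utility in \cite{NEZ,ENZ2}, where the value is again computed as an expectation over the chain. The theory of Markov modulated affine processes in \cite{KF} also lets only the constant parts of the coefficients switch. Another approach uses systems of quadratic backward SDEs. The regime switching problem in \cite{HSX} is solved in a bounded setting, and the results of \cite{FHT} for unbounded data require exponential moments of all orders or a BMO structure. Square-root factors have none of these properties. To our knowledge, the non-separable problem with leverage has remained open.

We remove separability for any number of assets and square-root factors and for an arbitrary intensity matrix. The standing assumptions, listed in Definition \ref{DefModel}, are the affine structure, positive volatility parameters, positive constant drift terms and a short rate bounded below. There are three results.
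\begin{itemize}
\item Theorem \ref{ThMain} gives existence, uniqueness and verification for the HJB system at every horizon below a number $T^*$ defined by a switched Riccati equation. Uniqueness holds in the class of Definition \ref{DefReg}. This range of horizons cannot be enlarged: for strictly positive initial factors the value is infinite at every $T\ge T^*$, including $T=T^*$.
\item Theorem \ref{ThFormula} gives, for $T<T^*$, a necessary and sufficient condition for the averaging formula of \cite{ENZ}. When the condition fails, the formula strictly overstates the value.
\item Theorem \ref{ThHeston} treats the Heston model with an irreducible chain. It gives $T^*$ as an elementary integral, explicit bounds on the optimal portfolio, and an error bound for the averaging formula near the separable case.
\end{itemize}
We do not obtain a closed form in general. The solution is constructed as a monotone limit. Gaussian and matrix-valued factors are not treated.

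Section \ref{SecMod} sets up the market, and Section \ref{SecHJB} contains the HJB system and a verification lemma. The general results are in Section \ref{SecSol}, the Heston model is in Section \ref{SecHeston}, and Section \ref{SecConcl} sums up. The longer proofs are in the appendices.

\section{Model and optimization problem}\label{SecMod}

Let $I$ be a Markov chain on $E=\{1,\dots,l\}$ with intensity matrix $Q=(q_{ij})$ and initial state $i_0$. States that cannot be reached from $i_0$ play no role, so we delete them. Let $W=(W_P,W_\perp)$ be an independent Brownian motion in $\IR^n\times\IR^d$. The filtration is the augmented one generated by $I$ and $W$. We write $D=[0,\infty)^d$ and $D^\circ=(0,\infty)^d$. A prime denotes transposition, $\one$ is a vector of ones, and inequalities between vectors hold componentwise.

\begin{Def}[Markov modulated square-root affine model]\label{DefModel}
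The bank account $P_0$, the $n$ risky assets $P$ and the $d$ factors $X$ follow
\begin{equation}\label{Model}
\begin{aligned}
\dd P_0&=P_0\,r_I(X)\dd t,\\
\dd P&=\diag(P)\big[r_I(X)\one\dd t+\sigma_P(X,I)\big(\gamma_I(X)\dd t+\dd W_P\big)\big],\\
\dd X_k&=(a_I+b_IX)_k\dd t+\chi_{Ik}\sqrt{X_k}\,\big(\rho_{Ik}\cdot\dd W_P+\sqrt{1-|\rho_{Ik}|^2}\dd W_{\perp,k}\big).
\end{aligned}
\end{equation}
For each $i\in E$ we assume:
\begin{itemize}
\item[i)] $a_i\in D^\circ$, $\chi_{ik}>0$, and the matrix $b_i$ has nonnegative off-diagonal entries.
\item[ii)] $\rho_{i1},\dots,\rho_{id}\in\IR^n$ are pairwise orthogonal, possibly zero, and of length at most one.
\item[iii)] $\gamma_i:D\to\IR^n$ is Borel, and there are $r_i^1,\Gamma_i^1\in D$ and real numbers $r_i^0,\Gamma_i^0,\zeta_{ik}$ with
\[
r_i(x)=r_i^0+r_i^1\cdot x,\qquad |\gamma_i(x)|^2=\Gamma_i^0+\Gamma_i^1\cdot x,\qquad \rho_{ik}\cdot\gamma_i(x)=\zeta_{ik}\sqrt{x_k}.
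\]
\item[iv)] $\sigma_P(\cdot,i)$ is Borel, invertible on $D^\circ$, and such that the prices are well defined.
\end{itemize}
\end{Def}

\begin{remark}
For $d=n=1$ and constant correlation this is the model of \cite{ENZ} with a square-root factor on $[0,\infty)$. If the factor in \cite{ENZ} ranges over the whole line, the nonnegative affine function $\gamma^2$ is constant in $x$, and the factor does not affect the value.
\end{remark}

Let $\sigma_i(x)$ be the $d\times(n+d)$ diffusion matrix of $X$ in regime $i$. By ii), $\sigma_i\sigma_i'=\diag(\chi_{ik}^2x_k)$. The factor equation has a unique strong solution in $D$ by the Yamada--Watanabe theorem. We denote by $X^i$ the factor with the regime frozen at $i$. Its generator is
\[
\A_i=\tfrac12\sum_k\chi_{ik}^2x_k\partial_k^2+(a_i+b_ix)\cdot\nabla .
\]
The processes $X$ and $X^i$ may hit the boundary of $D$, but they spend zero time there. Indeed, the local times of $X_k$ satisfy $\int_0^\infty y^{-1}\ell_t^y\dd y\le t\max_i\chi_{ik}^2$, so $\ell^0=0$. Tanaka's formula then gives $\int 1_{\{X_k=0\}}(a_I+b_IX)_k\dd t=0$, and this drift is positive on $\{X_k=0\}$.

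A portfolio $\pi$ lists the fractions of wealth held in the risky assets. It is convenient to work with the exposure $\eta=\sigma_P'\pi$. Every progressive $\eta$ with $\int_0^T|\eta|^2\dd t<\infty$ a.s.\ is allowed, and the wealth satisfies
\begin{equation}\label{Wealth}
\dd V^\eta=V^\eta\big[r\dd t+\eta\cdot(\gamma\dd t+\dd W_P)\big].
\end{equation}
The utility is $U(v)=v^\delta/\delta$ with $\delta<1$, $\delta\ne0$. We put $\hd=\delta/(1-\delta)>-1$. By scaling and time homogeneity the value function has the form
\begin{equation}\label{Value}
\Phi(t,v,x,i)=\sup_\eta\IE_{t,v,x,i}\big[U(V^\eta(T))\big]=U(v)f_i(T-t,x),
\end{equation}
where $f_i$ takes values in $[0,\infty]$. Excluding strategies with expected utility $-\infty$, as in \cite{ENZ}, does not change the supremum.

\section{HJB approach}\label{SecHJB}

For $p\in\IR^d$ let $z_i(x,p)=\sum_k\chi_{ik}\sqrt{x_k}\,p_k\rho_{ik}$. This vector consists of the first $n$ coordinates of $\sigma_i'p$. Define
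\begin{align*}
\eta_i(x,p)&=\frac{\gamma_i(x)+z_i(x,p)}{1-\delta},\\
H_i(x,p)&=\delta r_i(x)+(a_i+b_ix)\cdot p+\tfrac12|\sigma_i'(x)p|^2+\tfrac12\hd\,|\gamma_i(x)+z_i(x,p)|^2 .
\end{align*}
By It\^o's formula and completion of the square, the relative drift of $(V^\eta)^\delta e^{p\cdot X}$ in regime $i$ is
\begin{equation}\label{Square}
H_i(X,p)-\tfrac12\delta(1-\delta)\,|\eta-\eta_i(X,p)|^2 .
\end{equation}
With $\tau=T-t$ and $u_i=\log f_i$, the HJB system is therefore
\begin{equation}\label{HJB}
\begin{aligned}
\G_i[u]:=-\partial_\tau u_i+\tfrac12\sum_k\chi_{ik}^2x_k\partial_k^2u_i+H_i(x,\nabla u_i)+\sum_jq_{ij}e^{u_j-u_i}&=0,\\
u_i(0,\cdot)&=0 .
\end{aligned}
\end{equation}
The affine structure gives $H_i(x,p)=F_i(p)+x\cdot R_i(p)$, where
\begin{equation}\label{FR}
\begin{aligned}
F_i(p)&=\delta r_i^0+\tfrac12\hd\,\Gamma_i^0+a_i\cdot p,\\
R_{ik}(p)&=\tfrac12\alpha_{ik}p_k^2+(b_i'p)_k+\hd\chi_{ik}\zeta_{ik}p_k+\delta r^1_{ik}+\tfrac12\hd\,\Gamma^1_{ik},
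\end{aligned}
\end{equation}
and $\alpha_{ik}=\chi_{ik}^2(1+\hd|\rho_{ik}|^2)>0$. Separability in the sense of \cite{ENZ} implies $R_1=\dots=R_l$.

Since the boundary can be reached, \eqref{HJB} needs a boundary condition. We require that no boundary term appear in It\^o's formula.

\begin{Def}[Regular function]\label{DefReg}
A Borel function $u:[0,T]\times D\to\IR^l$ is \emph{regular} if it is $C^{1,2}$ on $(0,T)\times D^\circ$, if $|u|\le C(1+|x|)$, and if for all $i$, all $\tau\le T$ and all $X^i(0)\in D$,
\begin{equation}\label{Ito}
\dd u_i(\tau-s,X^i(s))=(\A_i-\partial_\tau)u_i\dd s+\sigma_i'\nabla u_i\cdot\dd W,\qquad 0\le s\le\tau .
\end{equation}
A \emph{regular solution} is a regular function that vanishes at $\tau=0$ and satisfies $\G_i[u]=0$ on $(0,T)\times D^\circ$ for all $i$.
\end{Def}

The next lemma serves both for verification and for comparison. The process $L$ is a candidate for the opportunity process of \cite{Nutz}. The proof, given in Appendix \ref{AppA}, uses the primal and dual H\"older bounds familiar from \cite{GR}.

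\begin{lemma}[Verification and comparison]\label{LemVer}
On any filtered probability space with trivial initial $\sigma$-field, let $W_P$ be a Brownian motion of any finite dimension. Let $\xi\ge0$ be a continuous It\^o process whose drift and rate of quadratic variation are at most $C(1+\xi)$. Let $r,\gamma$ be progressive, with $r\ge-C$ and $r+|\gamma|^2\le C(1+\xi)$. Define $V^\eta$ by \eqref{Wealth} with $V^\eta(0)=1$, and put $f=\delta\sup_\eta\IE[U(V^\eta(T))]$.
\begin{itemize}
\item[i)] If $\delta>0$, a positive local martingale that is bounded by $(V^\eta)^\delta e^{C(1+\xi)}$ for some $\eta$ and $C$ is a martingale.
\item[ii)] Let $L$ be a positive semimartingale with $L(T)=1$, $|\log L|\le C(1+\xi)$ and
\begin{equation}\label{dL}
\frac{\dd L}{L_-}=\big(\Delta-\delta r-\tfrac12\hd\,|\gamma+Z|^2\big)\dd t+Z\cdot\dd W_P+\dd N,
\end{equation}
where $N$ is a local martingale with $[N,W_P]=0$. If $\Delta\le0$, then $f\le L(0)$. If $\Delta\ge0$, then $f\ge L(0)$. In either case equality holds if and only if $\Delta=0$ a.e.
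\item[iii)] If $\Delta=0$ in ii), then $\bar\eta=(\gamma+Z)/(1-\delta)$ is the a.e.\ unique optimal exposure.
\end{itemize}
\end{lemma}

In Model \eqref{Model} we take $\xi=\one\cdot X$. Let $u$ be regular with $u(0,\cdot)=0$. Given the chain, $X$ moves like one of the processes $X^i$ between consecutive jumps, so \eqref{Ito} applies on each such interval. We exponentiate, add the jumps of the chain and compensate them. This shows that $L(t)=\exp u_{I(t)}(T-t,X(t))$ satisfies the hypotheses of ii) with
\begin{equation}\label{Lu}
Z=z_I(X,\nabla u_I),\qquad \Delta(t)=\G_{I(t)}[u](T-t,X(t)).
\end{equation}
Here $N$ consists of the $W_\perp$-integral and the compensated jumps, which are locally bounded.

\section{Solutions}\label{SecSol}

We start with deterministic regime paths and then average over the chain, following \cite{ENZ}. In general the average does not solve \eqref{HJB}, but its error has a sign, so it can serve as a barrier. Below, positive constants $c,C$ may change from line to line. They never depend on the regime path or on $\eps$.

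\subsection{Time-dependent models and the critical horizon}

Time is now counted backwards from maturity. Let $\IM$ be the set of right-continuous step functions $m:[0,\infty)\to E$ with finitely many jumps such that $m(\tau)$ is accessible from $m(\tau')$ whenever $\tau\le\tau'$. Every state counts as accessible from itself. If $Q$ is irreducible, the accessibility requirement is void. For $m\in\IM$ consider
\begin{equation}\label{Ric}
\dot B^m=R_{m(\tau)}(B^m),\qquad \dot A^m=F_{m(\tau)}(B^m),\qquad B^m(0)=0,\quad A^m(0)=0,
\end{equation}
with explosion time $T^m\in(0,\infty]$. Suppose that $T<T^m$ and that the regime at time $t$ is $m(T-t)$. Then Lemma \ref{LemVer} shows that the value is $U(v)\exp\{A^m(T)+B^m(T)\cdot x\}$. We define the \emph{critical horizon} by
\begin{equation}\label{Tstar}
T^*=\inf_{m\in\IM}T^m .
\end{equation}
It depends on $Q$ only through the accessibility relation. If it is finite, we write $\phi(\tau)=1/(T^*-\tau)$.

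\begin{lemma}[Bounds for the switched Riccati equation]\label{LemRic}
We have $T^*>0$, and for $T<T^*$ the functions $A^m,B^m$ are bounded on $[0,T]$ uniformly in $m$. If $\delta<0$, then $T^*=\infty$ and $B^m\le0$. If $\delta>0$, then $B^m\ge0$. If $T^*<\infty$, then
\begin{equation}\label{Rate}
c\,\phi(\tau)\le 1+\sup_{m\in\IM}\one\cdot B^m(\tau)\le C\phi(\tau),\qquad 0\le\tau<T^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta<0$. If $p\le0$ and $p_k=0$, then $R_{ik}(p)\le0$, so $B^m\le0$. Since $R_{ik}(p)\ge-C(1+|p|)$, Gronwall's inequality bounds $-\one\cdot B^m$ on bounded intervals, uniformly in $m$.

Let $\delta>0$. If $p\ge0$ and $p_k=0$, then $R_{ik}(p)\ge0$, so $B^m\ge0$. There are $c_0,p_*>0$ with $R_{ik}(p)\ge c_0p_k^2$ whenever $p\ge0$ and $p_k\ge p_*$. If $B_k^m(\tau)\ge p_*$, freeze $m$ from time $\tau$ on. The new solution explodes by time $\tau+1/(c_0B_k^m(\tau))$. Hence
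\[
B_k^m(\tau)\le\max\Big\{p_*,\frac1{c_0(T^*-\tau)}\Big\},\qquad \tau<T^*,
\]
which gives the upper bounds, also when $T^*=\infty$. Finally, $y=1+\one\cdot B^m$ satisfies $\dot y\le Cy^2$, so $T^m-\tau\ge1/(Cy(\tau))$. This gives $T^*>0$. Letting $T^m\downarrow T^*$ gives the lower bound in \eqref{Rate}.
\end{proof}

\subsection{Averaging over the Markov chain}

Let $\tau<T^*$. Up to its values at the jump times, the reversed path $s\mapsto I((\tau-s)^+)$ belongs to $\IM$. Let $(\sA_\tau,\sB_\tau)$ be the value at time $\tau$ of the solution of \eqref{Ric} along this path. Write $\IP_i$ and $\IE_i$ for the chain started in $i$, and put
\begin{equation}\label{fbar}
\bar f_i(\tau,x)=\IE_i\big[\exp\{\sA_\tau+\sB_\tau\cdot x\}\big],\qquad \bar u_i=\log\bar f_i .
\end{equation}
Then $U(v)\bar f_i$ is the expression for the value in \cite{ENZ}. We write $\langle\cdot\rangle$ and $\Var$ for the mean and variance under the measure with density $e^{\sA_\tau+\sB_\tau\cdot x}/\bar f_i(\tau,x)$ with respect to $\IP_i$.

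\begin{lemma}[Error of the average in the HJB system]\label{LemBar}
For $T<T^*$ the function $\bar u$ is regular, and
\begin{equation}\label{Defect}
\G_i[\bar u]=-\tfrac12\hd\sum_k\chi_{ik}^2|\rho_{ik}|^2\,x_k\Var(\sB_{\tau,k}).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{LemRic}, $\sA_\tau$ and $\sB_\tau$ are bounded. So $\bar u$ is smooth in $x\in\IR^d$ and has linear growth. Consider the horizon $\tau+h$ and condition on the chain on $[0,h]$. The solution of \eqref{Ric} at time $\tau$ then has the law of $(\sA_\tau,\sB_\tau)$ under $\IP_{I(h)}$. It changes by $O(h)$ on $[\tau,\tau+h]$, and there it follows regime $i$ if the chain has no jump in $[0,h]$. Hence $\IE_i[\varphi(\sA_\tau,\sB_\tau)]$ is locally Lipschitz in $\tau$ for smooth $\varphi$, and locally uniformly
\[
\bar f_i(\tau+h,x)=\bar f_i(\tau,x)+h\,\IE_i\big[H_i(x,\sB_\tau)e^{\sA_\tau+\sB_\tau\cdot x}\big]+h\sum_jq_{ij}\bar f_j(\tau,x)+O(h^2).
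\]
Thus $\bar u\in C^{1,2}([0,T]\times\IR^d)$, which implies \eqref{Ito}, and
\[
\partial_\tau\bar u_i=\langle H_i(x,\sB_\tau)\rangle+\sum_jq_{ij}e^{\bar u_j-\bar u_i},\qquad \nabla\bar u_i=\langle\sB_\tau\rangle,\qquad \partial_k^2\bar u_i=\Var(\sB_{\tau,k}).
\]
By \eqref{FR}, $\langle H_i(x,\sB_\tau)\rangle=H_i(x,\langle\sB_\tau\rangle)+\frac12\sum_k\alpha_{ik}x_k\Var(\sB_{\tau,k})$. Substitution in \eqref{HJB} gives \eqref{Defect}.
\end{proof}

\subsection{General Markov modulated models with leverage}

Near $T^*$ two effects compete. By \eqref{Rate}, some regime path has a value of order $e^{c/\eps}$ at the horizon $T^*-\eps$. But the investor does not know the path in advance, and the chain must follow it very closely, which is unlikely if the path has many jumps. The next lemma shows that a path with few jumps is almost as good. It is proved in Appendix \ref{AppB}.

\begin{lemma}[Nearly extremal paths with few jumps]\label{LemFew}
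Let $T^*<\infty$. For all small $\eps>0$ there is $m\in\IM$ with at most $C\eps^{-4/5}$ jumps in $[0,T^*-\eps]$ and with $\one\cdot B^m(T^*-\eps)\ge c/\eps$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Solution, verification and critical horizon with leverage]\label{ThMain}
Consider the model of Definition \ref{DefModel} with $\delta<1$, $\delta\neq0$, and let $T^*$ be given by \eqref{Tstar}.
\begin{itemize}
\item[i)] Let $T<T^*$, which is no restriction if $\delta<0$. Then \eqref{HJB} has exactly one regular solution $u$. The value function is
\[
\Phi(t,v,x,i)=\frac{v^\delta}{\delta}\exp u_i(T-t,x)\qquad\text{on }[0,T]\times(0,\infty)\times D\times E,
\]
and the a.e.\ unique optimal portfolio is
\begin{equation}\label{Opt}
\bar\pi(t)=\frac1{1-\delta}(\sigma_P')^{-1}\Big\{\gamma_I(X)+\sum_k\chi_{Ik}\sqrt{X_k}\;\partial_ku_I(T-t,X)\,\rho_{Ik}\Big\}.
\end{equation}
\item[ii)] Let $T^*<\infty$ and $x\in D^\circ$. There are $c,C>0$, depending on $x$, such that for all small $\eps>0$
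\[
e^{c/\eps}\le f_{i_0}(T^*-\eps,x)\le e^{C/\eps}.
\]
For every $T\ge T^*$ and $v>0$ we have $\Phi(0,v,x,i_0)=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
i) A regular solution is constructed in Appendix \ref{AppB}. For any regular solution, \eqref{Lu} holds with $\Delta=0$, from every initial state and for every horizon up to $T$. Lemma \ref{LemVer} gives $e^{u_i}=f_i$, hence uniqueness, and it gives \eqref{Opt}.

ii) Here $\delta>0$. By \eqref{Lu}, \eqref{Defect} and Lemma \ref{LemVer} we have $f\le\bar f$, so the upper bound follows from \eqref{Rate}. We prove the lower bound in three steps.

\emph{Step 1: hedging for one path.} Let $S<T^*$, $m\in\IM$ and $B=B^m$. On $[0,S]$ use the adapted exposure
\[
\eta(t)=\eta_{I(t)}\big(X(t),B(S-t)\big).
\]
Let $\hat m(\tau)=I(S-\tau)$ be the realized path. Starting from zero, solve
\[
\dot{\hat B}_k=R_{\hat mk}(\hat B)-\tfrac12\hd\,\chi_{\hat mk}^2|\rho_{\hat mk}|^2(\hat B_k-B_k)^2,\qquad \dot{\hat A}=F_{\hat m}(\hat B).
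\]
Condition on a path of the chain for which $\hat B$ exists on $[0,S]$. By \eqref{Square}, the process $V^\eta(t)^\delta\exp\{\hat A(S-t)+\hat B(S-t)\cdot X(t)\}$ is then a local martingale. By Lemma \ref{LemVer} i) it is a martingale. Since $(V^\eta)^\delta\ge0$ on all other paths,
\begin{equation}\label{Lower}
f_i(S,x)\ge\IE_i\big[\exp\{\hat A(S)+\hat B(S)\cdot x\};\ \hat B\text{ exists on }[0,S]\big].
\end{equation}

\emph{Step 2: nearby paths.} Take $S=T^*-\eps$ and $m$ from Lemma \ref{LemFew}. As long as $|\hat B-B|\le1$, \eqref{Rate} gives
\[
|\dot{\hat B}-\dot B|\le C_1\phi\,|\hat B-B|+C\phi^2\,1_{\{\hat m\ne m\}}
\]
for a fixed constant $C_1$. By Gronwall's inequality, $|\hat B-B|\le C\eps^{-C_1-2}\Leb\{\tau\le S:\hat m\ne m\}$ on the same time interval. Let $\Omega_\eps$ be the event that this Lebesgue measure is at most $\eps^{C_1+3}$. For small $\eps$, on $\Omega_\eps$ the function $\hat B$ exists on $[0,S]$ and stays within distance $1$ of $B\ge0$. Since $a_i\ge0$, also $\hat A(S)\ge-C$. As $x\in D^\circ$, \eqref{Lower} yields
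\[
f_{i_0}(S,x)\ge\IP_{i_0}(\Omega_\eps)\,e^{c/\eps-C}.
\]

\emph{Step 3: the probability of $\Omega_\eps$.} Divide $[0,S]$ into equal closed cells of length $h\in[\eps^{C_1+4}/2,\eps^{C_1+4}]$. Call a cell exceptional if it is the first one or if $t\mapsto m(S-t)$ is not constant on it. There are at most $C\eps^{-4/5}$ exceptional cells. Require that $I(t)=m(S-t)$ at every grid point $t>0$, and that $I$ have no jump in the non-exceptional cells. For small $\eps$ this event is contained in $\Omega_\eps$. Each required transition leads to an accessible state, because $m\in\IM$ and all states are accessible from $i_0$. Such a transition in time $h$ has probability at least $ch^{l-1}$. By the Markov property,
\[
\IP_{i_0}(\Omega_\eps)\ge\exp\{-C\eps^{-4/5}\log(1/\eps)\}.
\]
The exponent is $o(1/\eps)$, which proves the lower bound.

Finally, let $T\ge T^*$. The investor can hold only the bank account after time $T^*-\eps$, and $r$ is bounded below. So $f_{i_0}(T,x)\ge e^{-CT}f_{i_0}(T^*-\eps,x)$, and we let $\eps\downarrow0$.
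\end{proof}

\begin{remark}
Under the Feller condition $2a_{ik}\ge\chi_{ik}^2$ for all $i,k$, a factor started in $D^\circ$ stays there and \eqref{Ito} is automatic. The proof of i) then shows that every classical solution of linear growth on $[0,T]\times D^\circ$ equals $\log f$.
\end{remark}

\subsection{The exact range of the averaging formula}

The right-hand side of \eqref{Defect} vanishes if there is no leverage or if $R_1=\dots=R_l$. For square-root factors this recovers \cite[Theorems 4.7--4.9]{ENZ}. The strict inequalities in Lemma \ref{LemVer} give a converse.

\begin{theorem}[Validity of the expectation over the chain]\label{ThFormula}
Let $0<T<T^*$, $v>0$ and $x\in D$. Then
\begin{equation}\label{Ineq}
\Phi(0,v,x,i_0)\le U(v)\,\IE_{i_0}\big[\exp\{\sA_T+\sB_T\cdot x\}\big].
\end{equation}
Equality holds if and only if $\sB_{\tau,k}$ is $\IP_j$-a.s.\ constant for all $\tau\le T$ and all $j,k$ with $\rho_{jk}\neq0$.

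If $d=1$ and $Q$ is irreducible, equality holds if and only if all correlations vanish, or $R_1=\dots=R_l$, or $R_i(0)=0$ for all $i$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{LemVer} ii) to \eqref{Lu} with $\bar u$. By \eqref{Defect}, $\delta\Delta\le0$. This gives \eqref{Ineq}, with equality exactly when $\Delta=0$ a.e. For a.e.\ $t$ we have $X(t)\in D^\circ$ a.s., and $\IP_{i_0}(I(t)=j)>0$ for every $j$. The measure defining $\Var$ in regime $j$ is equivalent to $\IP_j$, and the $\IP_j$-variance of $\sB_{\tau,k}$ is continuous in $\tau$. The criterion follows.

Now let $d=1$ and let $Q$ be irreducible. Each of the three conditions implies the criterion. Conversely, suppose that the criterion holds and that $\rho_{j1}\ne0$ for some $j$. Let $B^i$ solve \eqref{Ric} for the constant path $i$. With positive $\IP_j$-probability the chain reaches $i$ before time $h$ and stays there until $\tau$. On this event $\sB_\tau=B^i(\tau)+O(h)$. Letting $h\downarrow0$ shows that all the $B^i$ coincide on $[0,T]$. So the polynomials $R_i$ agree on the range of this common solution. If the range is a nontrivial interval, they are identical. Otherwise $R_i(0)=0$ for all $i$.
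\end{proof}

The last of the three cases is the trivial one, in which neither $r$ nor $|\gamma|$ depends on the factor.

\section{Example: Markov modulated Heston model}\label{SecHeston}

\subsection{Critical horizon and hedging term}

Let $Q$ be irreducible, let $d=n=1$, and consider
\begin{equation}\label{Heston}
\begin{aligned}
\dd P&=P\big[(r_I+\nu_I\lambda_IX)\dd t+\nu_I\sqrt X\dd W_P\big],\\
\dd X&=\kappa_I(\theta_I-X)\dd t+\chi_I\sqrt X\big(\rho_I\dd W_P+\sqrt{1-\rho_I^2}\dd W_\perp\big),
\end{aligned}
\end{equation}
with $\nu_i,\kappa_i,\theta_i,\chi_i>0$, $r_i,\lambda_i\in\IR$ and $|\rho_i|\le1$. Then
\[
R_i(p)=\tfrac12\chi_i^2(1+\hd\rho_i^2)p^2-(\kappa_i-\hd\rho_i\chi_i\lambda_i)p+\tfrac12\hd\lambda_i^2 .
\]
Define two envelopes by
\[
\dot{\uB}=\min_iR_i(\uB),\qquad \dot{\oB}=\max_iR_i(\oB),\qquad \uB(0)=\oB(0)=0 .
\]
Both are monotone, and distinct parabolas meet at most twice. So each envelope equals $B^m$ for some $m\in\IM$, and consists of finitely many explicit Riccati solutions. Scalar comparison gives $\uB\le B^m\le\oB$ for all $m\in\IM$. Therefore $T^*$ is the explosion time of $\oB$.

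\begin{theorem}[Solution in the Heston model without separability]\label{ThHeston}
Consider Model \eqref{Heston} with irreducible $Q$.
\begin{itemize}
\item[i)] $T^*=\infty$ if $\delta<0$, or if some $p\ge0$ satisfies $R_i(p)\le0$ for all $i$. Otherwise
\[
T^*=\int_0^\infty\frac{\dd p}{\max_iR_i(p)}<\infty .
\]
\item[ii)] For $T<T^*$ the optimal portfolio is bounded. With $u=\log f$, it is
\[
\bar\pi(t)=\frac{\lambda_I+\rho_I\chi_I\,\partial_xu_I(T-t,X)}{(1-\delta)\nu_I},
\]
and $\uB(\tau)\le\partial_xu_i(\tau,x)\le\oB(\tau)$ for $0<\tau<T^*$, $x>0$ and $i\in E$.
\item[iii)] The upper bound is sharp in every regime: $u_i(\tau,x)/x\to\oB(\tau)$ as $x\to\infty$, for $0<\tau<T^*$.
\item[iv)] Let $T<T^*$, and let $K$ be an upper bound for all the numbers $\kappa_i\theta_i$ and $\frac{\mathrm dR_i}{\mathrm dp}(1+\max_{[0,T]}\oB)$. Put
\[
\beta(\tau)=\beta_0\,\frac{e^{K\tau}-1}{K},\qquad \beta_0=\frac{|\hd|}8\,\max_i(\rho_i\chi_i)^2\,\max_{[0,T]}(\oB-\uB)^2 .
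\]
If $\beta(T)\le1$, then $|u_i-\bar u_i|\le\beta(\tau)(1+x)$ on $[0,T]\times[0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) follows from the preceding discussion and Lemma \ref{LemRic}.

ii) The formula is \eqref{Opt}. For the bounds we use the additivity of square-root processes \cite{SW}. Take the horizon $\tau$, $I(0)=i$ and $X(0)=x$. Let $\tilde W$ be an independent copy of $W$, and let
\[
\dd\Xi=-\kappa_I\Xi\dd t+\chi_I\sqrt\Xi\,\big(\rho_I\dd\tilde W_P+\sqrt{1-\rho_I^2}\dd\tilde W_\perp\big),\qquad \Xi(0)=h>0 .
\]
Then $X+\Xi$ solves the factor equation driven by $\int(X+\Xi)^{-1/2}(\sqrt X\dd W+\sqrt\Xi\dd\tilde W)$. This process is a Brownian motion even conditionally on $I$, so it is independent of $I$.

Consider the auxiliary market with short rate $r_I$, traded noise $(W_P,\tilde W_P)$ and market price of risk $\lambda_I(\sqrt X,\sqrt\Xi)$. Lemma \ref{LemVer} applies with $\xi=X+\Xi$. Write $\tilde f$ for the number $f$ of that lemma. The process $L=\exp u_I(\tau-t,X+\Xi)$ satisfies \eqref{dL} with $Z=\rho_I\chi_I\partial_xu_I\,(\sqrt X,\sqrt\Xi)$ and $\Delta=0$. Hence $\log\tilde f=u_i(\tau,x+h)$.

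For a $C^1$ function $B$ with $B(0)=0$, the process $L=\exp\{u_I(\tau-t,X)+B(\tau-t)\Xi\}$ also satisfies \eqref{dL}, now with
\[
Z=\rho_I\chi_I\big(\partial_xu_I\sqrt X,\ B\sqrt\Xi\big),\qquad \Delta=\big(R_I(B)-\dot B\big)\,\Xi .
\]
We have $\Delta\le0$ for $B=\oB$ and $\Delta\ge0$ for $B=\uB$. Therefore
\[
\uB(\tau)h\le u_i(\tau,x+h)-u_i(\tau,x)\le\oB(\tau)h .
\]

iii) Let $m$ be the path with $B^m=\oB$, and let $\eps>0$. With positive probability, the reversed path of the chain differs from $m$ on a subset of $[0,\tau]$ of arbitrarily small measure. If $\delta>0$, Gronwall's inequality and \eqref{Lower} give $f_i(\tau,x)\ge c_\eps e^{(\oB(\tau)-\eps)x}$ with $c_\eps>0$ independent of $x$. If $\delta<0$, the same bound follows from \eqref{fbar} and from $f\ge\bar f$, which is \eqref{Ineq}. Together with ii), this proves the claim.

iv) Since $\uB\le\sB_\tau\le\oB$, we have $\partial_x\bar u_i\le\oB$ and $\Var(\sB_\tau)\le(\oB-\uB)^2/4$. Hence $|\G_i[\bar u]|\le\beta_0x$ by \eqref{Defect}. Also $\partial_pH_i(x,p)\le K(1+x)$ for $p\le1+\max_{[0,T]}\oB$. Adding a function that does not depend on $i$ leaves the coupling term unchanged. As $\dot\beta=\beta_0+K\beta$ and $0\le\beta\le1$, we obtain
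\[
\G_i[\bar u+\beta(1+x)]\le0\le\G_i[\bar u-\beta(1+x)].
\]
Now apply Lemma \ref{LemVer} ii) and \eqref{Lu}.
\end{proof}

The bounds in ii) and iv) do not involve the switching rates. In the separable case $\uB=\oB$, and they reduce to the explicit portfolio and value of \cite{ENZ}. Near that case, iv) shows that the error of the averaging formula is at most of second order in $\oB-\uB$.

\subsection{A two-regime illustration}

Take $\delta=\frac12$, $\rho_1=\rho_2=-\frac12$, $\chi_1=\chi_2=1$, $\kappa_1=\lambda_1=\frac12$ and $\kappa_2=\lambda_2=4$. The other parameters are arbitrary. Then
\[
R_1(p)=\tfrac18(5p-1)(p-1),\qquad R_2(p)=\tfrac18(5p-8)(p-8).
\]
Each parabola has a positive root, so each regime on its own has a finite value at every horizon. Their maximum is $R_2$ on $[0,\frac32]$ and $R_1$ on $[\frac32,\infty)$, and it is positive on both intervals. For any $q_{12},q_{21}>0$, however small,
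\[
T^*=\int_0^{3/2}\frac{\dd p}{R_2(p)}+\int_{3/2}^\infty\frac{\dd p}{R_1(p)}=\frac14\log13+2\log\frac{13}5\approx2.55 .
\]
For $x>0$ the value is infinite from this horizon on, in both initial regimes.

\section{Conclusion}\label{SecConcl}

In the square-root affine models of Definition \ref{DefModel}, the power utility problem with leverage can be solved without separability. For strictly positive initial factors the value is finite exactly when $T<T^*$, and then the HJB system gives the value and the unique optimal portfolio. Separability matters for the representation as an expectation over the chain. With one factor that affects the short rate or the squared market price of risk, an irreducible chain and nonzero leverage, that representation holds only if all regimes have the same Riccati equation. Finiteness cannot be checked regime by regime, and it is not restored by making switches rare.

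\appendix

\section{General results on verification and square-root diffusions}\label{AppA}

\begin{proof}[Proof of Lemma \ref{LemVer}]
\emph{A martingale criterion.} Put $G(t)=\exp\{1+\xi(t)+\int_0^t(1+\xi)\dd s\}$. We claim that a positive local martingale $M$ is a martingale if
\begin{equation}\label{Crit}
M\le S^\vartheta G^{C}
\end{equation}
for some $\vartheta\in(0,1)$, some $C$ and some nonnegative supermartingale $S$.

Choose $p>1$ with $p\vartheta<1$, and put $\lambda=pC/(1-p\vartheta)$. By It\^o's formula and the bounds on the coefficients of $\xi$, there is $h>0$ such that, for every $s$, the process
\[
\exp\Big\{\Big(\lambda+1-\frac{t-s}h\Big)(1+\xi(t))+\lambda\int_0^t(1+\xi(s'))\dd s'\Big\},\qquad s\le t\le (s+h)\wedge T,
\]
has nonpositive drift. It dominates $G^\lambda$. For stopping times $\varsigma$ with values in this interval, the conditional Fatou lemma and H\"older's inequality give
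\[
\IE[M(\varsigma)^p\mid\mathcal F_s]\le S(s)^{p\vartheta}\,G(s)^{(\lambda+1)(1-p\vartheta)} .
\]
On each $\mathcal F_s$-set where the right-hand side is bounded, the variables $M(\varsigma)$ are uniformly integrable. Thus $\IE[M(t)\mid\mathcal F_s]=M(s)$ for $s\le t\le (s+h)\wedge T$. As $h$ does not depend on $s$, the tower property proves the claim.

\emph{Part i).} Choose $\delta_1\in(\delta,1)$. Completing the square shows that
\[
S=(V^\eta)^{\delta_1}\exp\Big\{-\int_0^\cdot\Big(\delta_1r+\frac{\delta_1|\gamma|^2}{2(1-\delta_1)}\Big)\dd t\Big\}
\]
is a positive supermartingale. So \eqref{Crit} holds with $\vartheta=\delta/\delta_1$.

\emph{Part ii).} Let $\bar V$ be the wealth for $\bar\eta=(\gamma+Z)/(1-\delta)$. Put
\[
K=\int_0^\cdot\Delta\dd t,\qquad Y=\bar V^{\delta-1}Le^{-K},\qquad M=Y\bar V .
\]
It\^o's formula gives $\dd Y/Y_-=-r\dd t-\gamma\cdot\dd W_P+\dd N$. Hence $YV^\eta$ is a positive local martingale for every $\eta$, and $\IE[Y(T)V^\eta(T)]\le L(0)$. H\"older's inequality for $\delta>0$, and its reverse form for $\delta<0$, yield
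\[
\frac1\delta\IE[V^\eta(T)^\delta]\le\frac1\delta L(0)^\delta\,\IE\big[Y(T)^{-\hd}\big]^{1-\delta}.
\]
Since $L(T)=1$, we have $\bar V(T)^\delta=M(T)e^{K(T)}$ and $Y(T)^{-\hd}=M(T)e^{K(T)/(1-\delta)}$. Therefore $f$ lies between the two numbers
\begin{equation}\label{Two}
\IE\big[M(T)e^{K(T)}\big]\qquad\text{and}\qquad L(0)^\delta\,\IE\big[M(T)e^{K(T)/(1-\delta)}\big]^{1-\delta}.
\end{equation}

Let $\Delta\le0$. Since $\IE[M(T)]\le L(0)$, both numbers are at most $L(0)$. Both are strictly smaller unless $K(T)=0$ a.s.

Let $\Delta\ge0$. Then $M$ is a martingale. For $\delta>0$ this follows from i), because $M\le\bar V^\delta L$. For $\delta<0$ we write $M=Y^{-\hd}(Le^{-K})^{1+\hd}$ and use \eqref{Crit} with $S=Y\exp\int_0^\cdot r\dd t$ and $\vartheta=-\hd\in(0,1)$. So both numbers in \eqref{Two} are at least $L(0)$. Both are strictly larger unless $K(T)=0$ a.s. If $\Delta=0$, both equal $L(0)$.

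\emph{Part iii).} We have just seen that $\IE[\bar V(T)^\delta]=L(0)=f$, so $\bar\eta$ is optimal. Moreover $Y(T)=\bar V(T)^{\delta-1}$ is the marginal utility, and so
\[
U(V^\eta(T))\le U(\bar V(T))+Y(T)\big(V^\eta(T)-\bar V(T)\big),
\]
with equality only where $V^\eta(T)=\bar V(T)$. Taking expectations shows that an optimal $\eta$ has $V^\eta(T)=\bar V(T)$ a.s. The supermartingale $YV^\eta$ then has constant mean and the same terminal value as $M$. Thus $V^\eta=\bar V$ and $\eta=\bar\eta$ a.e.
\end{proof}

The next lemma rests on the Poisson structure of square-root processes. Gradient estimates of this type are known from Bass and Perkins \cite{BP}.

\begin{lemma}[The linear equation in one regime]\label{LemLin}
For a bounded Borel function $\psi$ on $[0,T]\times D^\circ$, put
\[
w(\tau,x)=\mathcal U_i\psi(\tau,x)=\IE_x\int_0^\tau\psi(\tau-s,X^i(s))\dd s .
\]
Then $w$ is continuous on $[0,T]\times D$ and belongs to $W^{1,2}_{p,\mathrm{loc}}((0,T)\times D^\circ)$ for all $p<\infty$. It solves $\partial_\tau w=\A_iw+\psi$ a.e., it satisfies \eqref{Ito}, and for $x\in D^\circ$
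\begin{equation}\label{Grad}
|w(\tau,x)|+|\sigma_i'\nabla w(\tau,x)|\le C\int_0^\tau(\tau-s)^{-1/2}\|\psi(s,\cdot)\|_\infty\dd s .
\end{equation}
\end{lemma}

\begin{proof}
The process $X^i$ is a Feller branching process with immigration \cite{DFS}. The law of $X^i(t)$ started at $x$ is the convolution of the law started at $0$ with $d$ infinitely divisible laws on $D$. These have Laplace transforms $\exp\{-x_k\beta_k(t,\lambda)\}$, where
\[
\dot\beta_k=-\tfrac12\chi_{ik}^2\beta_k^2+(b_i'\beta)_k,\qquad\beta(0,\lambda)=\lambda\in D .
\]
The sum $y=\one\cdot\beta\ge0$ satisfies $\dot y\le-cy^2+Cy$. So $y(t)\le C/t$ for $t\le T$, uniformly in $\lambda$. A bounded Laplace exponent belongs to a compound Poisson law. The $k$-th law is therefore compound Poisson with rate $x_k\Lambda_k$, where $\Lambda_k=\sup_\lambda\beta_k(t,\lambda)\le C/t$, and its jump distribution does not depend on $x$.

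For bounded Borel $\varphi$ it follows that $P_t\varphi(x):=\IE_x[\varphi(X^i(t))]=\IE[\Theta(\Pi_1,\dots,\Pi_d)]$. Here the $\Pi_k$ are independent Poisson variables with means $x_k\Lambda_k$, the function $\Theta$ does not depend on $x$, and $|\Theta|\le\|\varphi\|_\infty$. Thus $P_t\varphi$ is continuous on $D$. Differentiating the Poisson weights gives
\[
\sqrt{x_k}\,|\partial_kP_t\varphi(x)|\le\|\varphi\|_\infty\frac{\IE|\Pi_k-x_k\Lambda_k|}{\sqrt{x_k}}\le Ct^{-1/2}\|\varphi\|_\infty .
\]
Since $w(\tau,\cdot)=\int_0^\tau P_{\tau-s}\psi(s,\cdot)\dd s$, this proves \eqref{Grad}. By the Feller property, $P_t\varphi(x)$ is jointly continuous for $t>0$. So $w$ is continuous by dominated convergence.

The process $w(\tau-s,X^i(s))+\int_0^s\psi(\tau-s',X^i(s'))\dd s'$ is a martingale by the Markov property. On a cylinder over a ball with closure in $D^\circ$, the operator is uniformly parabolic with smooth coefficients. So the Dirichlet problem with source $\psi$ and boundary values $w$ has a continuous solution in $W^{1,2}_{p,\mathrm{loc}}$ \cite[Chapter IV]{LSU}. By the It\^o--Krylov formula and optional stopping, this solution is $w$.

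Finally, the martingale above has a representation $w(\tau,x)+\int Z\cdot\dd W$. The It\^o--Krylov formula, applied while $X^i$ stays in compact subsets of $D^\circ$, gives $Z=\sigma_i'\nabla w$ a.e.\ on $\{X^i\in D^\circ\}$. This set has full measure, so \eqref{Ito} holds.
\end{proof}

\section{Proofs for Section \ref{SecSol}}\label{AppB}

Besides linear parabolic theory, the existence proof uses two known results.
\begin{itemize}
\item[(E)] \emph{Interior estimates} \cite[Theorems V.1.1 and V.3.1]{LSU}. Let $\A$ be uniformly elliptic with smooth coefficients on a closed cylinder. If $w\in C^{1,2}$ satisfies $|w|\le C$ and $|\partial_\tau w-\A w|\le C(1+|\nabla w|^2)$, then on each smaller cylinder $w$ and $\nabla w$ have H\"older norms bounded in terms of $C$, $\A$ and the two cylinders.
\item[(S)] \emph{Monotone stability} (\cite[Proposition 2.4]{Kob}, in the form of \cite[Lemma 3]{BH}). In a Brownian filtration let $\dd Y^N=-G^N(s,Z^N)\dd s+Z^N\cdot\dd W$, with $Z^N$ square integrable and $Y^N$ uniformly bounded and nondecreasing in $N$. Suppose that the random generators $G^N$ are continuous in $z$, satisfy $|G^N|\le C(1+|z|^2)$, and converge to $G$ locally uniformly in $z$. Then $Z^N$ converges in $L^2(\mathrm ds\otimes\mathrm d\IP)$ to some $Z$, and $Y=\sup_NY^N$ satisfies $\dd Y=-G(s,Z)\dd s+Z\cdot\dd W$.
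\end{itemize}

\begin{proof}[Proof of existence in Theorem \ref{ThMain} i)]
Put $g_i=\delta r_i+\frac12\delta|\gamma_i|^2+q_{ii}$, an affine function of $x$. For $z=(z_P,z_\perp)\in\IR^{n+d}$ and $y\in\IR^l$ let
\[
\Psi_i(x,z,y)=\frac{|z_P+\delta\gamma_i(x)|^2}{2(1-\delta)}+\frac{|z_\perp|^2}2+\sum_{j\ne i}q_{ij}e^{y_j-y_i}\ \ge0 .
\]
Then $\G_i[u]=(\A_i-\partial_\tau)u_i+g_i+\Psi_i(x,\sigma_i'\nabla u_i,u)$.

\emph{Step 1: truncated systems.} Let $\Psi_i^N=\min\{\Psi_i,N\}$ for $N=1,2,\dots$. View $\Psi_i$ as a function of $z$ and of the differences $y_j-y_i$. It is nondecreasing in these differences, and its gradient is bounded on $\{\Psi_i\le N\}$ uniformly in $x$. Hence
\begin{equation}\label{Lip}
\Psi_i^N(x,z+\tilde z,y+\tilde y)-\Psi_i^N(x,z,y)\le C_N\Big(|\tilde z|+\sum_j(\tilde y_j-\tilde y_i)^+\Big).
\end{equation}
The function $u_i^0(\tau,x)=\IE_x\int_0^\tau g_i(X^i(s))\dd s$ is smooth, is affine in $x$, and solves $\partial_\tau u_i^0=\A_iu_i^0+g_i$. On bounded Borel functions $\psi=(\psi_i)_{i\in E}$ consider the map
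\[
\psi\mapsto\big(\Psi_i^N(x,\sigma_i'\nabla u_i,u)\big)_{i\in E},\qquad\text{where }u_j=u_j^0+\mathcal U_j\psi_j .
\]
By \eqref{Grad} and \eqref{Lip}, it is a contraction in the norm $\sup e^{-\lambda\tau}|\psi|$ for large $\lambda$. Its fixed point gives a function $u^N\ge u^0$ with
\begin{equation}\label{Trunc}
\partial_\tau u_i^N=\A_iu_i^N+g_i+\Psi_i^N(x,\sigma_i'\nabla u_i^N,u^N),\qquad u^N(0,\cdot)=0 .
\end{equation}
By Sobolev embedding, $u^N$ and $\nabla u^N$ are locally H\"older continuous in the interior. The function $\Psi_i(x,\sigma_i'(x)p,y)$ is smooth in $(x,p,y)$ by the affine structure. So Schauder's theorem gives $u^N\in C^{1,2}$ in the interior, and $u^N$ is regular by Lemma \ref{LemLin}.

\emph{Step 2: comparison.} Let $w$ be a regular supersolution of \eqref{Trunc} with $w(0,\cdot)=0$. We show that $u^N\le w$. By \eqref{Lip}, the difference $y=u^N-w$ satisfies
\[
(\partial_\tau-\A_i)y_i\le C_N|\sigma_i'\nabla y_i|+C_N\sum_j(y_j-y_i)^+ .
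\]
Apply \eqref{Ito} to $y_i$, and remove the gradient term by a Girsanov change of measure with kernel bounded by $C_N$. Under the new measure, $\tilde\IE\sup_{s\le\tau}|X^i(s)|\le C(1+|x|)$, with $C$ depending on $N$. On $\{y_i>0\}$ we have $(y_j-y_i)^+\le y_j^+$. Tanaka's formula, localization and dominated convergence now give
\[
y_i^+(\tau,x)\le C_N\,\tilde\IE\int_0^\tau\sum_jy_j^+(\tau-s,X^i(s))\dd s .
\]
Gronwall's inequality, applied to the bounded function $\tau\mapsto\sup_{s\le\tau,\,x,\,i}y_i^+(s,x)/(1+|x|)$, shows that $y\le0$.

We may take $w=u^{N+1}$, so $u^N$ is nondecreasing in $N$. We may also take any regular $w$ with $w(0,\cdot)=0$ and $\G_i[w]\le0$ for all $i$. For $\delta>0$, the function $w=\bar u$ qualifies by Lemma \ref{LemBar}. This is where $T<T^*$ is used. For $\delta<0$, the function $w_i=\tau\max_jF_j(0)$ qualifies because $R_i(0)\le0$. Hence $u^N$ increases to a Borel function $u$, and $|u^N|\le C(1+|x|)$ with $C$ independent of $N$.

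\emph{Step 3: the equation.} On compact subsets of $(0,T)\times D^\circ$ we have $|\partial_\tau u_i^N-\A_iu_i^N|\le C(1+|\nabla u_i^N|^2)$, uniformly in $N$. By (E), the last term in \eqref{Trunc} is locally bounded in a H\"older norm, again uniformly in $N$. The interior Schauder estimates give $u^N\to u$ in $C^{1,2}_{\mathrm{loc}}$. So $u$ solves \eqref{HJB}.

\emph{Step 4: the boundary condition.} We localize as in \cite{BH}. Fix $i$, $\tau$ and $X^i(0)\in D$. Let $\varsigma$ be the minimum of $\tau$ and the exit time of $X^i$ from a large ball. The processes $Y^N(s)=u_i^N(\tau-s\wedge\varsigma,X^i(s\wedge\varsigma))$ are uniformly bounded and nondecreasing in $N$. They satisfy the equation in (S), with the bounded integrands $Z^N=1_{\{s\le\varsigma\}}\sigma_i'\nabla u_i^N$ and the generators
\[
G^N(s,z)=1_{\{s\le\varsigma\}}\Big[g_i(X^i(s))+\Psi_i^N\big(X^i(s),z,u^N(\tau-s,X^i(s))\big)\Big].
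\]
The remaining hypotheses of (S) hold by Step 2. By Step 3, and since $X^i$ spends zero time on the boundary, $Z^N\to1_{\{s\le\varsigma\}}\sigma_i'\nabla u_i$ a.e. So (S) gives \eqref{Ito} for $u_i$ up to time $\varsigma$. Letting the ball grow shows that $u$ is regular.
\end{proof}

The last proof reorders the regimes at random within short time cells. Random ordering is a known way to improve splitting schemes, see for example \cite{COS}. Here the law of the order is chosen to match a given path to second order.

\begin{proof}[Proof of Lemma \ref{LemFew}]
Let $S=T^*-\eps$. By \eqref{Rate} there is $m\in\IM$ such that $B=B^m$ satisfies $\one\cdot B(S)\ge c/\eps$. We construct a path $\tilde m$ with few jumps and the same property.

\emph{Step 1: the linearized flow.} Let $DR_i$ be the Jacobian of $R_i$, and let $J(t,s)$ be the propagator of $\dot e=DR_m(B)e$. Its entries are nonnegative, since the off-diagonal entries of $DR_m$ are. We claim that
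\begin{equation}\label{Jbound}
\|J(t,s)\|\le C\varrho(t,s)^{5/2},\qquad \varrho(t,s)=\phi(t)/\phi(s),\qquad 0\le s\le t<T^* .
\end{equation}
Fix $k$ and put $y=1+B_k$. From \eqref{FR}, \eqref{Rate} and $B\ge0$ we get
\[
\dot y/y\ge\tfrac12\alpha_{mk}B_k-C,\qquad \dot y\le C_2y^2+C_2\phi
\]
for a fixed constant $C_2$. The first inequality gives $\exp\int_s^t\alpha_{mk}B_k\dd\tau\le C(y(t)/y(s))^2$. By the second, the function $\bar y(\tau)=y(\tau)+C_2\int_\tau^t\phi$ satisfies $\dot{\bar y}\le C_2\bar y^2$ on $[s,t]$. Thus $1/\bar y(s)\le1/y(t)+C_2(t-s)$. We also have $\bar y(s)\le y(s)(1+C_2\log\varrho)$ and $(t-s)y(t)\le C\varrho$, where $\varrho=\varrho(t,s)\ge1$. Hence
\[
\frac{y(t)}{y(s)}\le(1+C_2\log\varrho)(1+C\varrho)\le C\varrho^{5/4}.
\]
So the propagator of $\diag(\alpha_{mk}B_k)$ satisfies \eqref{Jbound}. The matrix $DR_m(B)-\diag(\alpha_{mk}B_k)$ is bounded, and Duhamel's formula gives
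\[
\|J(t,s)\|\le C\varrho(t,s)^{5/2}+C\int_s^t\varrho(t,\tau)^{5/2}\|J(\tau,s)\|\dd\tau .
\]
Since $\varrho(t,s)=\varrho(t,\tau)\varrho(\tau,s)$, Gronwall's inequality proves \eqref{Jbound}.

\emph{Step 2: random reordering.} Put $N=\lceil\eps^{-4/5}\rceil$ and $\omega=N^{-1}\log(T^*/\eps)$. Partition $[0,S]$ by the points $T^*(1-e^{-j\omega})$, $j=0,\dots,N$. Add the times at which $m$ changes its communicating class. There are at most $l-1$ of them, because $m\in\IM$. We obtain at most $N+l$ cells $[\tau_\nu,\tau_{\nu+1})$. For small $\eps$, their lengths $h_\nu$ satisfy $h_\nu\phi(\tau_{\nu+1})\le2\omega$.

In a given cell let $w_i$ be the time that $m$ spends in regime $i$. For each $i$ with $w_i>0$, draw a point $s_i$ uniformly from the part of the cell where $m=i$. All draws are independent, also across cells. Let $\tilde m$ visit these regimes once each, for the durations $w_i$, in the order of increasing $s_i$. After time $S$ put $\tilde m=m$.

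The path $\tilde m$ has at most $l(N+l)$ jumps in $[0,S]$. At each time it lies in the same communicating class as $m$. So $\tilde m\in\IM$, and the same holds for any path that follows $\tilde m$ up to some time and $m$ afterwards. The upper bound in \eqref{Rate} therefore applies to all these paths.

\emph{Step 3: the error in one cell.} Let $\tilde B=B^{\tilde m}$ and $p=\tilde B(\tau_\nu)$. Let $\check B$ solve the Riccati equation along $m$ on the cell, with $\check B(\tau_\nu)=p$. Both $\tilde B$ and $\check B$ are $O(\phi)$ there. Each $R_i$ is a quadratic polynomial and each $DR_jR_i$ is a cubic one. Iterating the integral equation once gives
\[
\check B(\tau_{\nu+1})=p+\sum_iw_iR_i(p)+\sum_{i,j}w_{ij}DR_j(p)R_i(p)+O\big(h_\nu^3\phi(\tau_{\nu+1})^4\big).
\]
Here $w_{ij}$ is the area of the set of pairs $s<t$ in the cell with $m(s)=i$ and $m(t)=j$. The same expansion holds for $\tilde B$, with the same $w_i$ and with the areas $\tilde w_{ij}$ of $\tilde m$. We have $\tilde w_{ii}=w_{ii}=w_i^2/2$. For distinct regimes $i,j$ visited in the cell,
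\[
\tilde w_{ij}=w_iw_j1_{\{s_i<s_j\}},\qquad \IE[\tilde w_{ij}]=w_iw_j\IP(s_i<s_j)=w_{ij}.
\]
The draws in this cell are independent of $p$. Therefore
\[
\IE[\tilde B(\tau_{\nu+1})]\ge\IE[\check B(\tau_{\nu+1})]-C\omega^3\phi(\tau_{\nu+1})\one .
\]

\emph{Step 4: summation.} On the cell, the difference $e=\check B-B$ solves $\dot e=DR_m(B)e+\frac12(\alpha_{mk}e_k^2)_k$. The last term is nonnegative, and so is $J$. Hence $e(\tau_{\nu+1})\ge J(\tau_{\nu+1},\tau_\nu)e(\tau_\nu)$. With $\bar e_\nu=\IE[\tilde B(\tau_\nu)]-B(\tau_\nu)$, Step 3 gives
\[
\bar e_{\nu+1}\ge J(\tau_{\nu+1},\tau_\nu)\bar e_\nu-C\omega^3\phi(\tau_{\nu+1})\one,\qquad \bar e_0=0 .
\]
We iterate this inequality, using $J\ge0$, \eqref{Jbound} and $\phi\ge1/T^*$:
\begin{align*}
\one\cdot\big(B(S)-\IE[\tilde B(S)]\big)&\le C\omega^3\sum_\nu\phi(\tau_{\nu+1})\|J(S,\tau_{\nu+1})\|\\
&\le C\omega^3N\eps^{-5/2}\le C\eps^{-9/10}\log^3(1/\eps).
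\end{align*}
This is $o(1/\eps)$. So $\IE[\one\cdot\tilde B(S)]\ge c/(2\eps)$ for small $\eps$, and at least one realization of $\tilde m$ has the required properties.
\end{proof}

\end{document}
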